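# Curvature Limits for Joint Feature Screening in Ultrahigh Dimensional Cox's Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sure screening theory of Yang, Yu, Li and Buu (2016) for the Cox model allows the screening size $m$ to grow as a power of the sample size $n$. It assumes that the normalized observed information of over-fitted submodels stays bounded below on a Euclidean ball of fixed radius. We show that, when the covariates and the true linear predictor are bounded, as that theory also requires, no data set satisfies this assumption unless $m=O(\log^2n)$. The result is deterministic and allows any censoring pattern. In any submodel of size $d\gg\log^2n$, the smallest eigenvalue of the information falls below any prescribed constant somewhere within distance $O(\log n/\sqrt d)$ of the true parameter. Both orders are attained. For independent sign or normal covariates, with fixed effects, independent censoring and $m\log p=o(n)$, we determine the critical radius including its constant. The sure screening conclusion itself remains valid if the assumption is imposed at the true parameter only.

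*Key words and phrases:* Cox's model, observed information, partial likelihood, restricted strong concavity, sure joint screening.

## 1. Introduction

Feature screening reduces a very large number $p$ of covariates to a manageable number $m$ before a model is fitted. Fan and Lv (2008) ranked covariates one at a time and introduced the sure screening property, which asks that no active covariate be lost. Marginal ranking can overlook a covariate that matters only jointly with others. Xu and Chen (2014) therefore proposed maximizing the likelihood of a generalized linear model under a sparsity constraint. The analysis of such procedures rests on curvature: the log-likelihood should be strongly concave along sparse directions near the true parameter.

For censored survival data under the Cox (1972) model, marginal screening was studied by Fan, Feng and Wu (2010) and Zhao and Li (2012). Yang, Yu, Li and Buu (2016) introduced sure joint screening (SJS), which maximizes the partial likelihood under a sparsity constraint. They stated its sure screening property for $m$ of polynomial order in $n$. Their key assumption, Condition (C3), bounds the observed information from below on a Euclidean ball of fixed radius.

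The available verifications of such curvature bounds cover much smaller sets. For bounded covariates, Huang et al. (2013, Lemma 3.2) showed that the information changes by a bounded factor on an $L_1$-ball of fixed radius. Fan, Gong and Sun (2021) established localized sparse eigenvalue bounds on such balls. In a submodel of size $m$, these results give a Euclidean radius of order $m^{-1/2}$. They leave open whether favorable designs allow a fixed radius, as they do in logistic regression.

In this paper we show that no bounded design does, once $m$ exceeds a multiple of $\log^2n$. Our contributions are as follows.

(a) For every data set with bounded covariates and bounded linear predictor, and $m\gg\log^2n$, the radius of strong concavity is $O(\log n/\sqrt m)$. Thus the radius of Huang et al. (2013) can never be enlarged by more than a factor of order $\log n$, and Condition (C3) forces $m=O(\log^2n)$. If the information at the center has trace of order $m$, its largest eigenvalue also reaches order $m/\log n$ within the same distance.

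(b) We show that the order of this radius is sharp, by finding the exact critical radius for independent sign covariates. We also find it for independent normal covariates.

For a single risk set the phenomenon is familiar. Exponential weights in high dimension can concentrate on one observation (Bengtsson, Bickel and Li, 2008), and a single measure can be decomposed into components with small covariance (Eldan, 2020; El Alaoui and Montanari, 2022). The difficulty here is that one coefficient vector must act on almost all risk sets at once. We know of no earlier result of this kind that holds for all bounded designs.

Section 2 gives the deterministic results and their consequences for SJS. Section 3 treats the two random designs, and Section 4 contains some remarks. All proofs are in the Appendix.

## 2. Curvature of the partial likelihood

The data are $(\mathbf x_i,Z_i,\Delta_i)$, $i=1,\ldots,n$, with $n\ge2$. Here $\mathbf x_i\in\mathbb R^p$, $Z_i$ is the minimum of a survival time and a censoring time, and $\Delta_i$ indicates an observed failure. Under the Cox model the observations are independent and identically distributed, the two times are independent given $\mathbf x_i$, and the hazard is

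$$h(t\mid\mathbf x)=h_0(t)\exp(\mathbf x^T\boldsymbol\beta^*).\tag{2.1}$$

Let $t_1\le\cdots\le t_N$ be the observed failure times and $\mathbf x_{(k)}$ the covariate vector of the $k$th failure. The risk sets $R_k=\{i:Z_i\ge t_k\}$ satisfy $R_1\supseteq\cdots\supseteq R_N$. The log partial likelihood is

$$\ell_p(\boldsymbol\beta)=\sum_{k=1}^N\Big[\mathbf x_{(k)}^T\boldsymbol\beta-\log\sum_{i\in R_k}\exp(\mathbf x_i^T\boldsymbol\beta)\Big].\tag{2.2}$$

For $s\subseteq\{1,\ldots,p\}$, let $H_s(\boldsymbol\beta)$ be the $s\times s$ block of $-n^{-1}\ell_p''(\boldsymbol\beta)$. Let $B_s(\boldsymbol\beta,r)$ be the set of $\boldsymbol\gamma$ that agree with $\boldsymbol\beta$ outside $s$ and satisfy $\|\boldsymbol\gamma-\boldsymbol\beta\|\le r$, where $\|\cdot\|$ is the Euclidean norm. Put

$$L(\boldsymbol\beta)=\log(2n)+\max_i|\mathbf x_i^T\boldsymbol\beta|.$$

Theorems 1 and 2 concern the function (2.2) alone and do not use the model (2.1).

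### 2.1 The largest eigenvalue and the ascent property

We begin with the elementary half of the picture.

**Theorem 1.** *Suppose that $\max_{ij}|x_{ij}|\le C_1$. Let $|s|=d\ge1$ and $L=L(\boldsymbol\beta)$, and suppose that $\operatorname{tr}H_s(\boldsymbol\beta)\ge cd$ for some $c>0$. Then there is $\boldsymbol\gamma\in B_s(\boldsymbol\beta,8L/\sqrt{cd})$ such that*

$$\lambda_{\max}\{H_s(\boldsymbol\gamma)\}\ge\frac{c^2d}{32C_1^2L}.$$

The SJS algorithm starts at zero and takes hard-thresholded steps with step size $1/u_t$, scaled by $W=\operatorname{diag}(-\ell_p'')$ at the current iterate. Theorem 1 of Yang et al. (2016) guarantees ascent when $u_t\ge\rho^{(t)}$, where

$$\rho^{(t)}=\sup_{\boldsymbol\gamma}\lambda_{\max}\big[W^{-1/2}\{-\ell_p''(\boldsymbol\gamma)\}W^{-1/2}\big].$$

Suppose that the diagonal entries of $-n^{-1}\ell_p''(\mathbf 0)$ are positive and average at least $c$. Since $W\preceq nC_1^2I$, our Theorem 1 gives

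$$\rho^{(0)}\ge\frac{c^2p}{32C_1^4\log(2n)}.$$

The certified first step size is therefore $O(\log n/p)$. If both $\boldsymbol\gamma$ and the eigenvector are restricted to be $m$-sparse, the same bound holds with $m$ in place of $p$.

### 2.2 The smallest eigenvalue and the sure screening property

Let $s^*$ be the support of $\boldsymbol\beta^*$, let $q=|s^*|<m\le p$, and let $S_+^{2m}=\{s\supseteq s^*:|s|\le2m\}$. The following are among the assumptions of Theorem 2 of Yang et al. (2016). We keep their labels.

(C1) For constants $w_1,w_2>0$ and $\tau_1,\tau_2\ge0$ with $\tau_1+\tau_2<1/2$, we have $\min_{j\in s^*}|\beta_j^*|\ge w_1n^{-\tau_1}$ and $m\le w_2n^{\tau_2}$.

(C2) $\log p=O(n^\kappa)$, where $0\le\kappa<1-2(\tau_1+\tau_2)$.

(C3) For constants $c_1,\delta_1>0$, we have $\lambda_{\min}\{H_s(\boldsymbol\gamma)\}\ge c_1$ whenever $s\in S_+^{2m}$ and $\boldsymbol\gamma\in B_s(\boldsymbol\beta^*,\delta_1)$.

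(D6) For constants $C_1,C_2>0$, we have $\max_{ij}|x_{ij}|\le C_1$ and $\max_i|\mathbf x_i^T\boldsymbol\beta^*|\le C_2$.

Our main result says that, close to any parameter value with a moderate linear predictor, there is another at which the information is nearly of low rank.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Suppose that $\max_{ij}|x_{ij}|\le C_1$. Let $\boldsymbol\beta\in\mathbb R^p$, $L=L(\boldsymbol\beta)$, $|s|=d\ge1$ and $0<\varepsilon<1$. Then there is*

$$\boldsymbol\gamma\in B_s\Big(\boldsymbol\beta,\ \frac{AL}{\varepsilon^4C_1\sqrt d}\Big)$$

*such that $H_s(\boldsymbol\gamma)$ is a sum of two positive semidefinite matrices, one of rank at most $A\varepsilon^{-6}L^2$ and the other of trace at most $\varepsilon C_1^2d$. In particular, if $d\ge2A\varepsilon^{-6}L^2$, then*

$$\lambda_{\min}\{H_s(\boldsymbol\gamma)\}\le2\varepsilon C_1^2.$$

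Taking $\boldsymbol\beta=\boldsymbol\beta^*$, any $s\supseteq s^*$ of size $m$, and $\varepsilon=\min\{1/2,c_1/(4C_1^2)\}$ gives the following.

**Corollary 1.** *There is $K=K(c_1,\delta_1,C_1,C_2)$ such that no data set satisfies both (C3) and (D6) when $m>K\log^2n$.*

Hence the hypotheses of the sure screening theorem cannot be met when $m$ grows as a positive power of $n$. Theorem 2 also limits what can be gained by letting $\delta_1$ shrink. Its consequences under (D6) include the following.

- The proof of Yang et al. (2016) uses only the radius $w_1n^{-\tau_1}$. For $m\asymp n^{\tau_2}$, even this version of (C3) requires $\tau_2\le2\tau_1$.
- At the recommended size $m=[n/\log n]$, the admissible radius is $O\{n^{-1/2}(\log n)^{3/2}\}$.
- If $m\gg\log^2n$, a constant lower bound on the information throughout a ball of the usual estimation radius $(m\log p/n)^{1/2}$ requires $m^2\log p=O(n\log^2n)$.

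**Remark.** General guarantees for hard thresholding require $m/q$ to exceed a multiple of a restricted condition number (Axiotis and Sviridenko, 2022) or of its square (Jain, Tewari and Kar, 2014). Suppose that (D6) holds, $|s|=m\gg\log^2n$ and $\operatorname{tr}H_s(\boldsymbol\beta^*)\ge cm$. Apply Theorem 1, and Theorem 2 with $\varepsilon\asymp(\log^2n/m)^{1/8}$. The ratio of the extreme eigenvalues of $H_s$ over a fixed ball around $\boldsymbol\beta^*$ is then at least of order $m^{9/8}(\log n)^{-5/4}$. For $m\gg\log^{10}n$, neither requirement can be met on such a ball.

These results concern a hypothesis, and they do not say that SJS fails. A routine application of the inequalities of Huang et al. (2013) recovers the conclusion from curvature at $\boldsymbol\beta^*$ alone.

**Proposition 1.** *Assume the model (2.1) and Conditions (C1), (C2) and (D6). Suppose that, for some $c_1>0$, $\min_{s\in S_+^{2m}}\lambda_{\min}\{H_s(\boldsymbol\beta^*)\}\ge c_1$ with probability tending to one. Then, with probability tending to one, every $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_0\le m$ and $\ell_p(\boldsymbol\beta)\ge\ell_p(\boldsymbol\beta^*)$ has support containing $s^*$.*

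## 3. Examples

We now show that the orders in Theorem 2 and Corollary 1 are attained. Consider the model (2.1) in which $h_0$, $q\ge1$ and the nonzero coefficients do not depend on $n$. The censoring time has a fixed distribution and is independent of the covariates and the survival time, and $Pr(\Delta_1=1)>0$. We consider two designs.

(S1) The $x_{ij}$ are independent and uniform on $\{-1,1\}$, and $\log p=n^{\kappa+o(1)}$ with $0\le\kappa<1$.

(S2) The $x_{ij}$ are independent standard normal variables.

Define

$$\underline\lambda(m,r)=\min_{s\in S_+^{2m}}\ \min_{\boldsymbol\gamma\in B_s(\boldsymbol\beta^*,r)}\lambda_{\min}\{H_s(\boldsymbol\gamma)\},\qquad
r_n^*=\begin{cases}\dfrac{(1-\kappa)\log n}{\sqrt{2m}}&\text{under (S1)},\\[3mm]\dfrac{\log n}{2\sqrt{m\log(p/m)}}&\text{under (S2)}.\end{cases}$$

**Theorem 3.** *In this setting, suppose that $p\ge n$, $m\to\infty$ and $m\log p=o(n)$. Let $r_n\ge0$ be bounded.*

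*(i) If $\limsup r_n/r_n^*<1$, then $Pr\{\underline\lambda(m,r_n)\ge c\}\to1$ for some $c>0$.*

*(ii) If $\liminf r_n/r_n^*>1$, then $\underline\lambda(m,r_n)\to0$ in probability.*

Design (S1) satisfies (D6), so the radius $\log n/\sqrt d$ in Theorem 2 has the right order. For a fixed $\delta_1$, Condition (C3) has a sharp threshold under (S1) at

$$m\sim\frac{(1-\kappa)^2\log^2n}{2\delta_1^2},$$

which matches Corollary 1. Under (S2) with $p=n^a$ and $a\ge1$, the threshold is only $m\sim\log n/(4a\delta_1^2)$. The case $r_n=0$ shows that the assumption of Proposition 1 can hold for polynomial $m$.

Logistic regression behaves differently on the same covariates. Inequality (A.9) below shows that its information is bounded below on any fixed ball whenever $m\log p=o(n)$.

## 4. Discussions

For bounded covariates and a bounded linear predictor, we have determined the largest order of $m$ at which the partial likelihood can be strongly concave on a fixed ball. It is $\log^2n$. For larger submodels, strong concavity cannot extend beyond a radius of order $\log n/\sqrt m$, and sign covariates attain this radius when $m\log p=o(n)$ and $\kappa<1$. An analysis that must cover a larger ball has to control differences of the partial likelihood directly, or exclude the directions along which a few subjects dominate the risk sets.

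We have not optimized the powers of $\varepsilon$ in Theorem 2, and we do not know whether the rank bound $\log^2n$ is necessary. The proof uses nested risk sets and time-independent covariates. It does not cover delayed entry or models with many strata.

## Appendix

Given $z_1,\ldots,z_n\in\mathbb R^d$, real numbers $\eta_i$, and nonempty sets $R_1\supseteq\cdots\supseteq R_N$, define

$$F_k(v)=\log\sum_{i\in R_k}\exp(\eta_i+v^Tz_i),\qquad F=\frac1N\sum_{k=1}^NF_k,\qquad L=\log(2n)+\max_i|\eta_i|.$$

The $F_k$ are convex, $F_1\ge\cdots\ge F_N$, and $|F_k(0)|\le L$. The Hessian $\nabla^2F_k(v)$ is the covariance matrix of $z_\iota$, where the random index $\iota$ has distribution

$$\pi_k(i)=\exp\{\eta_i+v^Tz_i-F_k(v)\},\qquad i\in R_k.$$

**Proof of Theorem 1.** Take $z_i=\mathbf x_{i,s}$ and $\eta_i=\mathbf x_i^T\boldsymbol\beta$. The numbers $\operatorname{tr}\nabla^2F_k(0)$ are at most $C_1^2d$ and sum to at least $ncd$. Hence at least $nc/(2C_1^2)$ of them are at least $cd/2$. Let $k_0$ be the largest index with this property, so that $k_0\ge nc/(2C_1^2)$.

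The trace of a covariance matrix is half the mean squared distance between two independent copies. There are therefore $i,i'\in R_{k_0}$ with $\|z_i-z_{i'}\|\ge\sqrt{cd}$. Let $u$ be the unit vector along $z_i-z_{i'}$, and let $t=8L/\sqrt{cd}$. For $k\le k_0$ both subjects belong to $R_k$, so

$$F_k(tu)+F_k(-tu)-2F_k(0)\ge t\sqrt{cd}-4L=4L.$$

For $k>k_0$ the left side is nonnegative. The second difference of $n^{-1}\sum_kF_k$ is thus at least $2cL/C_1^2$. It equals $t^2u^TH_s(\boldsymbol\gamma)u$ for some $\boldsymbol\gamma\in B_s(\boldsymbol\beta,t)$. Dividing by $t^2$ proves the theorem. $\square$

Theorem 2 rests on the following lemma.

**Lemma 1.** *There is an absolute constant $A$ such that, if $\max_i\|z_i\|\le1$ and $0<\varepsilon<1$, there exist $v$ with $\|v\|\le A\varepsilon^{-4}L$ and $0<D\le A\varepsilon^{-6}L^2$ for which the eigenvalues of $\nabla^2F(v)$ not exceeding $1/D$ sum to at most $\varepsilon$.*

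We choose $v$ by nearly maximizing a penalized version of $F$, in the spirit of Borwein and Preiss (1987). The optimization is over probability measures, one for each dyadic level of information. If the small eigenvalues carried too much trace, one of these measures could be split so as to increase the objective. The splitting uses a Gaussian observation of a random vector, as in El Alaoui and Montanari (2022).

Write $\mu$ for the standard normal distribution on $\mathbb R^d$, $\mathrm{KL}(Q)$ for the relative entropy of $Q$ with respect to $\mu$, and $I(\cdot\,;\cdot)$ for mutual information. We use four standard facts. In (F2) and (F3), $G$ and $\tilde G$ have distribution $\mu$ and are jointly normal with cross-covariance $\sqrt\alpha\,I_d$, where $0<\alpha<1$.

(F1) If $\mathrm{KL}(Q)<\infty$, there is a pair $G\sim\mu$, $G'\sim Q$ with $E\|G-G'\|^2\le2\mathrm{KL}(Q)$ (Talagrand, 1996). In particular, $\|EG'\|^2\le2\mathrm{KL}(Q)$.

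(F2) If $U$ and $G$ are independent given $\tilde G$, then $I(G;U)\le\alpha I(\tilde G;U)$. This is the decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5), applied to the law of $\tilde G$ given $U$.

(F3) Let $\varphi:\mathbb R^d\to\mathbb R^d$ be smooth and bounded, with bounded first and second derivatives, and let $\varphi_l$ be its Hermite component of degree $l$. The components are orthogonal, and

$$E\{\varphi(\tilde G)\mid G\}=\sum_{l\ge0}\alpha^{l/2}\varphi_l(G),\qquad E\|\varphi_1\|^2=\|E\nabla\varphi\|_F^2,\qquad E\|\varphi_2\|^2=\tfrac12\|E\nabla^2\varphi\|_F^2.$$

Also $E\{G^T\varphi_1(G)\}=\operatorname{tr}E\nabla\varphi$. Here $\|\cdot\|_F^2$ is the sum of squared entries.

(F4) If $\|\xi\|\le1$ and $G\sim\mu$ is independent of $\xi$, then $I(\xi;\sqrt b\,\xi+G)\le b/2$.

**Proof of Lemma 1.** The letter $C$ denotes absolute constants that do not depend on the constants $A_1,A_2\ge1$ chosen in Step 1.

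*Step 1. Parameters.* Let $a_j=2^{-j}$ and $b_j=a_jL$. Let $j_0$ be the first index with $b_j\le\varepsilon/2$. We use only $0\le j\le j_0$, so $b_j>\varepsilon/4$. Define

$$\theta_j=\frac{(1-2^{-1/32})\varepsilon}{8}\,a_j^{1/32},\qquad\sigma_j=A_1\varepsilon^{-5/2}a_j^{1/8}\sqrt L,\qquad S=150A_1\varepsilon^{-5/2}L,\qquad D=A_2\varepsilon^{-6}L^2,$$

$$\lambda_j=\frac{\sigma_j^2\theta_j^3}{36S},\qquad J_j=\frac{2\sigma_j\sqrt{2L}}{\lambda_j},\qquad\alpha_j=\frac{9b_j}{\sigma_j^2\theta_j^2},\qquad t_j=\alpha_jb_j.$$

Summing geometric series gives

$$4\sum_j\theta_j\le\varepsilon/2,\qquad 2L+8\sum_j\sigma_j\sqrt{2L}\le S.\tag{A.1}$$

Substitution gives $J_j\le C\varepsilon^{-3}a_j^{-7/32}L$ and $\alpha_j\le CA_1^{-2}\varepsilon^3a_j^{22/32}$. For large $A_1$ we thus have $\alpha_j<1$, and then $2+4t_j\le12b_j/\varepsilon$. It follows that

$$\frac{J_j\alpha_j^2}{b_j\theta_j^2}\le CA_1^{-4}\varepsilon\,a_j^{3/32},\qquad\frac{J_j(2+4t_j)}{D\theta_j^2}\le CA_2^{-1}a_j^{23/32}.$$

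Fix absolute constants $A_1,A_2$ so large that, for every $j$, we have $\alpha_j<1$ and

$$2J_j\Big(\frac{2+4t_j}{D}+\frac{\alpha_j^2}{b_j}\Big)\le\theta_j^2.\tag{A.2}$$

We also have

$$\sum_j\sigma_j\sqrt{2J_j}\le CA_1\varepsilon^{-4}L\sum_ja_j^{1/64}\le CA_1\varepsilon^{-4}L.\tag{A.3}$$

*Step 2. Choice of $v$.* Let $h(v)=\max_i|v^Tz_i|$. This is a seminorm, $|F_k(v)-F_k(v')|\le h(v-v')$, and $\int h\,d\mu\le\sqrt{2\log(2n)}\le\sqrt{2L}$. For a tuple $Q=(Q_0,\ldots,Q_{j_0})$ of distributions with finite relative entropy, put

$$v_j=\sigma_j\int g\,dQ_j(g),\qquad v=\sum_jv_j,$$

$$\Phi(Q)=\frac12F(v)-\sum_j\Big\{\sigma_j\int h\,dQ_j+\lambda_j\mathrm{KL}(Q_j)\Big\}.$$

Jensen's inequality gives $h(v_j)\le\sigma_j\int h\,dQ_j$, so $\Phi\le L/2$. Choose $\omega>0$ smaller than all the numbers $\sigma_j\sqrt{2L}$ and $\theta_jb_j^2/(8S)$. Fix $Q$ with $\Phi(Q)\ge\sup\Phi-\omega$.

Replacing $Q_j$ by $\mu$ changes $v$ to $v-v_j$, and changes $\Phi$ by at least

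$$-\tfrac12h(v_j)+\sigma_j\int h\,dQ_j+\lambda_j\mathrm{KL}(Q_j)-\sigma_j\sqrt{2L}.$$

This quantity cannot exceed $\omega$. Hence $h(v_j)/2+\lambda_j\mathrm{KL}(Q_j)\le2\sigma_j\sqrt{2L}$, and so

$$h(v_j)\le4\sigma_j\sqrt{2L},\qquad\mathrm{KL}(Q_j)\le J_j.\tag{A.4}$$

By (F1) and (A.3), $\|v\|\le CA_1\varepsilon^{-4}L$. By (A.1), the numbers $F_1(v),\ldots,F_N(v)$ lie in an interval of length $S$.

Let $H=\nabla^2F(v)$, and let $P$ be the orthogonal projection onto the span of its eigenvectors with eigenvalues at most $1/D$. We suppose that $\operatorname{tr}(PH)>\varepsilon$ and derive a contradiction.

*Step 3. Choice of a level.* Let $\iota\sim\pi_k$. Call a random vector $\zeta$, jointly distributed with $\iota$, *$b$-admissible for $k$* if $\zeta=E(z_\iota\mid\zeta)$ and $I(\iota;\zeta)\le b$. Such a vector satisfies $\|\zeta\|\le1$ and $\operatorname{Cov}(\zeta)\preceq\nabla^2F_k(v)$. Define

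$$V_k(b)=\sup\{\operatorname{tr}(P\operatorname{Cov}\zeta):\ \zeta\text{ is $b$-admissible for }k\}.$$

The function $V_k$ is nondecreasing with values in $[0,1]$. Since $z_\iota$ is $L$-admissible, $V_k(L)=\operatorname{tr}\{P\nabla^2F_k(v)\}$. Also $\|\zeta-E\zeta\|\le\|\pi_k(\cdot\mid\zeta)-\pi_k\|_1$, so Pinsker's inequality gives $V_k(b)\le2b$. Therefore

$$\sum_{j=0}^{j_0}\frac1N\sum_k\{V_k(b_j)-V_k(b_j/2)\}\ge\operatorname{tr}(PH)-b_{j_0}>\varepsilon/2.$$

By (A.1), the $j$th term is at least $4\theta_j$ for some $j$. Fix this $j$, and drop the subscript from $b,\theta,\sigma,\lambda,J,\alpha$ and $t$.

Divide the interval containing the $F_k(v)$ into at most $2S/b$ disjoint intervals of length at most $b$. Let $n_k$ be the number of $k'\le k$ for which $F_{k'}(v)$ lies in the same interval as $F_k(v)$. Put

$$\mathcal K=\{k:n_k>\theta Nb/(2S)\}.$$

Within one interval the $n_k$ are distinct positive integers. Hence at most $\theta N$ indices lie outside $\mathcal K$. It follows that $|\mathcal K|\ge N/2$ and

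$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\{V_k(b)-V_k(b/2)\}\ge3\theta.\tag{A.5}$$

For each $k\in\mathcal K$, choose a $b$-admissible $\zeta_k$ with $\operatorname{tr}(P\operatorname{Cov}\zeta_k)\ge V_k(b)-\theta$.

*Step 4. A variable that splits $Q_j$.* By (F1) and (A.4), there is a pair $G\sim\mu$, $G'\sim Q_j$ with $E\|G-G'\|^2\le2J$. Let $k$ be uniform on $\mathcal K$, let $\zeta$ have the law of $\zeta_k$ given $k$, and let $G_1\sim\mu$. Take $(G,G')$, $(k,\zeta)$ and $G_1$ to be independent. Set

$$\tilde G=\sqrt\alpha\,G+\sqrt{1-\alpha}\,G_1,\qquad Y=\sqrt b\,P\zeta+\tilde G.$$

Using fresh randomness, draw $\zeta'$ from the conditional law of $\zeta$ given $(k,Y)$. Then $(k,Y,\zeta')$ and $(k,Y,\zeta)$ have the same distribution. Put $U=(k,\zeta')$.

We first bound the information in $U$. Since $\tilde G$ is independent of $(k,\zeta)$, and $\zeta'$ is independent of $\zeta$ given $(k,Y)$,

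$$I(\tilde G;U)\le I(\tilde G;\zeta'\mid k,\zeta)=I(Y;\zeta'\mid k,\zeta)\le I(Y;\zeta'\mid k)=I(Y;\zeta\mid k)\le b/2.$$

The last inequality is (F4). As $U$ and $G'$ are independent given $G$, (F2) yields

$$I(G';U)\le I(G;U)\le t/2.\tag{A.6}$$

We next show that $\zeta'$ is nevertheless correlated with $G'$. Let $e=\zeta-E(\zeta\mid k,Y)$ and $M=E(ee^T)$. Given $k$, attach an index $\iota$ to $\zeta$ as in the definition of $\zeta_k$, independently of $\tilde G$. Then $E(\zeta\mid k,Y)=E(z_\iota\mid k,Y)$, and this vector is $(b/2)$-admissible for $k$ by (F4) and data processing. The law of total variance and (A.5) give

$$\operatorname{tr}(PM)\ge2\theta.$$

Moreover, $M\preceq|\mathcal K|^{-1}\sum_{k\in\mathcal K}\nabla^2F_k(v)\preceq2H$. Hence $\operatorname{tr}M\le1$ and $\lambda_{\max}(PMP)\le2/D$.

Let $m_k(y)=E(\zeta\mid k,Y=y)$. This is the mean of the law of $\zeta_k$ reweighted by $\exp(\sqrt b\,y^TP\zeta-b\|P\zeta\|^2/2)$. Differentiation gives

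$$\nabla m_k(y)=\sqrt b\,E(e\otimes Pe\mid k,Y=y),\qquad\nabla^2m_k(y)=b\,E(e\otimes Pe\otimes Pe\mid k,Y=y).$$

The function $\varphi(g)=E(\zeta'\mid\tilde G=g)=E\,m_k(\sqrt b\,P\zeta+g)$ therefore satisfies

$$\|\varphi\|\le1,\qquad E\nabla\varphi(\tilde G)=\sqrt b\,MP,\qquad E\nabla^2\varphi(\tilde G)=b\,E(e\otimes Pe\otimes Pe).$$

We have $\|MP\|_F^2\le(\operatorname{tr}M)\lambda_{\max}(PMP)\le2/D$. If $e_1,e_2$ are independent copies of $e$, then $|e_1^Te_2|\le4$, so

$$\|E(e\otimes Pe\otimes Pe)\|_F^2=E\{(e_1^Te_2)(e_1^TPe_2)^2\}\le4\|PMP\|_F^2\le8/D.$$

Let $\psi(G)=E(\zeta'\mid G)-E\zeta'$. In (F3), the Hermite components of degree at least three contribute at most $\alpha^3$ to $E\|\psi(G)\|^2$. Using (A.2) and $\alpha^3=t\alpha^2/b$, we obtain

$$E\{G^T\psi(G)\}=\sqrt t\,\operatorname{tr}(PM)\ge2\theta\sqrt t,\qquad E\|\psi(G)\|^2\le\frac{2t+4t^2}{D}+\alpha^3\le\frac{\theta^2t}{2J}.$$

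Since $\zeta'$ and $G'$ are independent given $G$, the Cauchy–Schwarz inequality gives

$$E\{(G'-EG')^T\zeta'\}=E\{G'^T\psi(G)\}\ge2\theta\sqrt t-\{2J\,E\|\psi(G)\|^2\}^{1/2}\ge\theta\sqrt t.\tag{A.7}$$

*Step 5. The contradiction.* Let $Q^U$ be the tuple obtained from $Q$ by replacing $Q_j$ with the conditional law of $G'$ given $U$. This replaces $v$ by $v+w$, where

$$w=\sigma\{E(G'\mid U)-EG'\}.$$

As $k$ is independent of $G'$, we have $E(w\mid k)=0$. By (A.7), $E(w^T\zeta')\ge\sigma\theta\sqrt t=3b$.

For any distribution $\nu$ on $R_k$, Jensen's inequality gives

$$F_k(v+w)-F_k(v)\ge\sum_i\nu(i)\,w^Tz_i-\sum_i\nu(i)\log\frac{\nu(i)}{\pi_k(i)}.$$

Take for $\nu$ the conditional law of $\iota$ given $\zeta_k$, evaluated at $\zeta_k=\zeta'$. The first sum is then $w^T\zeta'$. Given $k$, the vector $\zeta'$ has the law of $\zeta_k$, so the second sum has conditional mean at most $b$. Thus $g_k=E\{F_k(v+w)\mid k\}-F_k(v)$ satisfies $Eg_k\ge2b$.

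For every $k'$, convexity gives $E\{F_{k'}(v+w)\mid k\}\ge F_{k'}(v)$. For the $n_k$ indices $k'\le k$ counted in Step 3, nesting of the risk sets also gives

$$E\{F_{k'}(v+w)\mid k\}\ge F_k(v)+g_k\ge F_{k'}(v)+g_k-b.$$

Averaging over $k'$ and $k$, we find

$$EF(v+w)-F(v)\ge\frac{\theta b}{2S}\,E(g_k-b)_+\ge\frac{\theta b^2}{2S}.\tag{A.8}$$

On average, the replacement leaves $\int h\,dQ_j$ unchanged and increases $\mathrm{KL}(Q_j)$ by $I(G';U)$. In particular, $Q^U$ almost surely has finite relative entropies. By (A.6) and (A.8),

$$E\Phi(Q^U)-\Phi(Q)\ge\frac{\theta b^2}{4S}-\frac{\lambda t}{2}=\frac{\theta b^2}{8S}>\omega.$$

This contradicts the choice of $Q$. Hence $\operatorname{tr}(PH)\le\varepsilon$. $\square$

**Proof of Theorem 2.** If $N=0$, the information vanishes. Otherwise apply Lemma 1 with $z_i=\mathbf x_{i,s}/(C_1\sqrt d)$ and $\eta_i=\mathbf x_i^T\boldsymbol\beta$. Let $\boldsymbol\gamma$ agree with $\boldsymbol\beta$ outside $s$, and let $\boldsymbol\gamma_s=\boldsymbol\beta_s+v/(C_1\sqrt d)$. Then

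$$H_s(\boldsymbol\gamma)=(N/n)\,C_1^2d\,\nabla^2F(v).$$

Since $\operatorname{tr}\nabla^2F(v)\le1$, fewer than $D$ eigenvalues of $\nabla^2F(v)$ exceed $1/D$. Splitting the spectrum at $1/D$ gives the decomposition. If $d\ge2D$, the remaining eigenvalues of $H_s(\boldsymbol\gamma)$ number at least $d/2$ and sum to at most $\varepsilon C_1^2d$. The smallest is therefore at most $2\varepsilon C_1^2$. $\square$

**Proof of Proposition 1.** We use two results of Huang et al. (2013). By their Lemma 3.2, $-\ell_p''(\boldsymbol\beta^*+v)\succeq-e^{-2}\ell_p''(\boldsymbol\beta^*)$ whenever $\max_{i,i'}|(\mathbf x_i-\mathbf x_{i'})^Tv|\le1$. By their Lemma 3.3,

$$Pr\{\|\ell_p'(\boldsymbol\beta^*)\|_\infty>2C_1nx\}\le2p\exp(-nx^2/2).$$

Take $x=\{2\log(np)/n\}^{1/2}$ and $r=\min\{w_1n^{-\tau_1},(2C_1\sqrt{2m})^{-1}\}$. With probability tending to one, every $v$ of norm $r$ supported on a set in $S_+^{2m}$ satisfies

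$$\ell_p(\boldsymbol\beta^*+v)-\ell_p(\boldsymbol\beta^*)\le4C_1r\{mn\log(np)\}^{1/2}-e^{-2}c_1nr^2/2.$$

Conditions (C1) and (C2) imply $m\log(np)=o(nr^2)$, so the right side is eventually negative. By concavity, the left side is then negative for all such sparse $v$ with $\|v\|\ge r$. An $m$-sparse $\boldsymbol\beta$ that omits an active covariate has the form $\boldsymbol\beta^*+v$ for one of these $v$. $\square$

**Proof of Theorem 3.** *Part (i).* The law of an uncensored failure time has no atoms. We can therefore fix $\tau$ with $Pr(Z\le\tau,\Delta=1)>0$ and $Pr(Z>\tau)>0$. We use a small-ball argument, as in Koltchinskii and Mendelson (2015).

For a unit vector $u$, the variable $u^T\mathbf x$ is symmetric, with variance one and fourth moment at most three. By the Paley–Zygmund inequality, for every real $a$,

$$Pr(|u^T\mathbf x-a|\ge1/2)\ge Pr(u^T\mathbf x\ge1/2)\ge3/32.$$

By Chebyshev's inequality, there is a constant $M_0$ with $Pr(|\mathbf x^T\boldsymbol\gamma|>M_0)\le1/32$ whenever $\|\boldsymbol\gamma-\boldsymbol\beta^*\|\le\sup_nr_n$. On $\{|\mathbf x^T\boldsymbol\beta^*|\le M_0\}$, the probability $Pr(Z>\tau\mid\mathbf x)$ is bounded below. Hence the event

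$$\mathcal E(u,a,\boldsymbol\gamma)=\{Z>\tau,\ |u^T\mathbf x-a|\ge1/2,\ |\mathbf x^T\boldsymbol\gamma|\le M_0\}$$

has probability at least some constant $2c_0>0$.

Let $u$ and $\boldsymbol\gamma$ range over vectors supported on a common set of size $2m$. The logarithm of the shatter coefficient of these events is $O\{m\log(np)\}=o(n)$. By the inequality of Vapnik and Chervonenkis (1971), with probability tending to one,

$$\inf_{u,a,\boldsymbol\gamma}\ \frac1n\,\#\{i:(\mathbf x_i,Z_i)\in\mathcal E(u,a,\boldsymbol\gamma)\}\ge c_0.\tag{A.9}$$

On this event, the weighted variance of $u^T\mathbf x$ in any risk set with $t_k\le\tau$ is at least

$$\frac{c_0e^{-M_0}/4}{n^{-1}\sum_{i=1}^n\exp(\mathbf x_i^T\boldsymbol\gamma)}.$$

The number of such risk sets, divided by $n$, has a positive limit. It remains to bound the denominator uniformly.

Choose a fixed $\omega>0$ so that $r=(1+\omega)r_n$ still satisfies $\limsup r/r_n^*<1$. All exponential moments of $\mathbf x^T\boldsymbol\beta^*$ are finite. By Hölder's inequality, it suffices to show that $\sum_i\exp(\mathbf x_i^Tv)=O(n)$ uniformly over $2m$-sparse $v$ with $\|v\|\le r$, with probability tending to one.

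Put $d=2m$. For a set $\mathcal I$ of $l$ subjects and a set $s$ of $d$ covariates, the vector $l^{-1/2}\sum_{i\in\mathcal I}\mathbf x_{i,s}$ is sub-Gaussian with variance proxy one. Its norm exceeds $\sqrt d+\sqrt{2y}$ with probability at most $e^{-y}$ (Hsu, Kakade and Zhang, 2012). Take

$$y=d\log(ep/d)+l\log(en/l)+2\log n$$

and sum over $\mathcal I$, $s$ and $l$. With probability at least $1-1/n$, for all such $v$ and all $l$, the $l$th largest of the numbers $\mathbf x_i^Tv$ is at most

$$\frac{r\Gamma}{\sqrt l}+r\sqrt{2\log(en/l)},\qquad\text{where }\Gamma=\sqrt d+\{2d\log(ep/d)+4\log n\}^{1/2}.\tag{A.10}$$

The terms with $l>r^2\Gamma^2$ contribute at most $\sum_{l\le n}e^{1+r^2}(en/l)^{1/2}=O(n)$ to $\sum_i\exp(\mathbf x_i^Tv)$.

Under (S1), at most $r^2\Gamma^2\le n^{\kappa+o(1)}$ terms remain. Each is at most $\exp(r\sqrt d)\le n^{1-\kappa-c}$ for some $c>0$. Under (S2), $p/m\to\infty$ gives $r\Gamma\le(1-c)\log n$ for some $c>0$ and large $n$. Then $O(\log^2n)$ terms remain, and each is at most $n^{1-c+o(1)}$ by (A.10). In both cases the remaining terms total $o(n)$, which proves (i).

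*Part (ii).* Now put $d=2m-q$. The inactive covariates are independent of the outcomes and of the active covariates. Let $\mathcal I$ consist of the $l$ subjects with the largest $Z_i$, with ties broken by index. We choose $l$ and a set $s'$ of $d$ inactive covariates as follows.

Under (S1), take $l=\lfloor\log_2\{p/(8m)\}\rfloor=n^{\kappa+o(1)}$. The number of inactive covariates equal to $1$ throughout $\mathcal I$ is binomial with mean at least $8m(1-q/p)$. With probability tending to one it is at least $d$. Let $s'$ consist of the first $d$ of them.

Under (S2), take $l=1$, and let $s'$ consist of the $d$ largest inactive covariates of the subject in $\mathcal I$. Each of these values is at least $\{1-o_P(1)\}\{2\log(p/m)\}^{1/2}$.

Define $\boldsymbol\gamma$ by adding $r_n/\sqrt d$ to the coordinates of $\boldsymbol\beta^*$ in $s'$. Then $s=s^*\cup s'\in S_+^{2m}$ and $\boldsymbol\gamma\in B_s(\boldsymbol\beta^*,r_n)$. We have $\max_i|\mathbf x_i^T\boldsymbol\beta^*|=O_P(\sqrt{\log n})$. The assumption on $r_n$ therefore implies that, for some $c>0$ and with probability tending to one,

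$$\sum_{i\in\mathcal I}\exp(\mathbf x_i^T\boldsymbol\gamma)\ge n^{1+c}.$$

The choice of $s'$ does not involve the inactive covariates of subjects outside $\mathcal I$. For those subjects, $\exp\{\mathbf x_i^T(\boldsymbol\gamma-\boldsymbol\beta^*)\}$ has conditional mean at most $\exp(r_n^2/2)$. Hence $\sum_{i\notin\mathcal I}\exp(\mathbf x_i^T\boldsymbol\gamma)=O_P(n)$. Uniformly over the risk sets containing $\mathcal I$, the subjects outside $\mathcal I$ thus carry total weight $O_P(n^{-c})$.

Under (S1), all but at most $l=o(n)$ risk sets contain $\mathcal I$. A covariate in $s'$ is constant on $\mathcal I$, so its diagonal entry in $H_s(\boldsymbol\gamma)$ is at most $l/n+O_P(n^{-c})$. Under (S2), every risk set contains $\mathcal I$. An active covariate has squared range $O_P(\log n)$, so its diagonal entry is $O_P(n^{-c}\log n)$. In both cases $\lambda_{\min}\{H_s(\boldsymbol\gamma)\}\to0$ in probability. $\square$
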